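\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\QEDB}{\hfill$\blacksquare$}
\newcommand{\seeapp}{\noindent\textit{Proof}: See Appendix.\medskip}

\title{\bf Time Reversibility and the Stability of\\
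Asynchronous Primal-dual Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convergence theory for asynchronous ADMM assumes that active
agents are drawn independently at every round, as they are under Poisson
clocks. We ask what can replace independence when the activations are
generated by a finite hidden Markov chain. For quadratic problems, the answer
is time reversibility. Under a reversible scheme, a constant damping that
depends only on the scheme and the network gives linear convergence in mean
square on every strongly convex quadratic consensus problem. This holds on
every connected network and for any fixed mixture of Newton and gradient
agents, provided that the penalty is at least twice the smoothness constant of
the gradient agents. With Newton agents, the complexity is
$O(\sqrt\kappa\log(1/\epsilon))$ for condition number $\kappa$. Conversely, if
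one agent is active per round and the scheme is not reversible, then for every
penalty and every relaxation parameter in $(0,2)$ the method diverges in
expectation on some regularized quadratic client-server problem. For twice
continuously differentiable objectives, reversibility still gives local
convergence. It does not give global convergence: with exact local solves and
one active agent per round, every such scheme that is not i.i.d.\ admits a
divergent smooth, strongly convex example.
\end{abstract}

\section{INTRODUCTION}
Agents in a heterogeneous network do not update in lockstep, and they rarely
update without memory. A computation takes a fairly predictable time, a device
that is offline tends to stay offline, and a server often polls its clients in
a fixed or shuffled order. We study which of these patterns a primal-dual
method can tolerate when $m\ge2$ agents solve
\begin{equation}\label{prob}
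\underset{x\in\R^d}{\mathrm{minimize}}\ \Big\{\sum_{i=1}^m f_i(x)+g(x)\Big\}.
\end{equation}
Here $f_i$ is private to agent $i$, $\mu$-strongly convex and $L$-smooth, and
$g$ is a convex regularizer. We write $\kappa=L/\mu$ and denote the minimizer
by $x^\star$.

The Alternating Direction Method of Multipliers (ADMM) \cite{boyd} converges
for every penalty $\rho>0$. The choice $\rho=\sqrt{\mu L}$ gives the
accelerated complexity $O(\sqrt\kappa\log(1/\epsilon))$ \cite{gb}. Its local
subproblems can be replaced by one gradient step \cite{dlm} or one Newton step
\cite{dqm}. Li, Voulgaris and Freris \cite{hippo} let each agent choose between
the two, and describe asynchrony by applying only the active blocks of the
synchronous operator. They aim at general activation schemes, but their main
theorem requires conditional activation probabilities that are constant in
time. Independence across rounds is likewise assumed in
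\cite{iutzeler,wei,cp,bianchi,arock,bastianello}, where it makes the expected
step proportional, block by block, to the synchronous one. Hannah and Yin
\cite{hannah} name the extension beyond Poisson clocks as future work.

Existing guarantees for dependent activations pay for the dependence in one of
three ways. The first is a penalty of order $L$ or larger
\cite{hong,walkman,feddr}, which excludes the accelerated regime. The second is
a step that vanishes or depends on the conditioning, as in the analysis of
cyclic and shuffled orders by Chow, Wu and Yin \cite{chow}. The third is a
change of algorithm, through a central projection step \cite{ce} or a
synchronizer that makes agents wait \cite{awerbuch}.

The closest precedents for our answer concern the order of the primal blocks
\emph{within} one iteration of multi-block ADMM. A random permutation gives
convergence of the expected iterate on linear systems \cite{sly}, and a
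symmetric Gauss--Seidel sweep amounts to a symmetric proximal term \cite{lst}.
Both arguments use a symmetry of the sweep, and in both settings the
multipliers are updated synchronously. To our knowledge, reversibility of the
activation process has not been identified as either a sufficient or a
necessary condition for the stability of asynchronous ADMM.

\medskip\noindent\textbf{Contributions} (for schemes generated by a finite
hidden Markov chain):
\begin{itemize}
\item Every reversible scheme admits a constant damping, independent of the
objectives, the dimension and the penalty, under which the hybrid
gradient/Newton method converges linearly on quadratic problems over a given
connected network (Theorem~\ref{thm1}). Only gradient agents restrict the
penalty. The result covers independent phase-type renewal clocks, on/off Markov
availability, random reshuffling and reversible random walks. For $C^2$
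objectives it yields local convergence (Corollary~\ref{cor1}).
\item When one agent is active per round, reversibility is necessary, already
for regularized quadratic client-server problems (Theorem~\ref{thm2}). On that
class, some tuning of the penalty and the damping attains the accelerated rate
if and only if the scheme is reversible (Corollary~\ref{cor2}).
\item The restriction of the global guarantee to quadratics cannot be removed.
With exact local solves and one active agent per round, every scheme that is
not i.i.d.\ fails on some smooth, strongly convex problem
(Theorem~\ref{thm3}).
\end{itemize}

\noindent\textbf{Notation}: We write $[m]=\{1,\dots,m\}$, $\one$ for an
all-ones vector, $\otimes$ for the Kronecker product, and $\norm{\cdot}$ for
the Euclidean and spectral norms. The orthogonal projection onto a subspace
$\cV$ is $\Pi_\cV$. A word $w=i_0\cdots i_k$ over $[m]$ has length $|w|=k+1$
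and reversal $\bar w=i_k\cdots i_0$. We identify $\R^2$ with $\mathbb{C}$ and
write $\mathrm{i}$ for the imaginary unit.

\section{PRELIMINARIES}
\subsection{Proximal operator}
For convex $h$, let
$\prox_h(v)=\operatorname{argmin}_u\{h(u)+\frac12\norm{u-v}^2\}$. We will
specify objectives through their proximal maps. If $\Phi$ is $C^\infty$ and
$\eta^2I\preceq\nabla^2\Phi\preceq(1-\eta^2)I$, then, with $\Phi^*$ the convex
conjugate,
\begin{equation}\label{moreau}
h=\Phi^*-\tfrac12\norm{\cdot}^2\quad\text{satisfies}\quad
\prox_h=\nabla\Phi,\qquad \eta^2I\preceq\nabla^2h\preceq\eta^{-2}I .
\end{equation}
This follows from $\nabla\Phi^*=(\nabla\Phi)^{-1}$. The function $h$ is
$C^\infty$, and it is quadratic when $\Phi$ is.

\subsection{Problem formulation}
A \emph{network} is a family $\mathcal{E}$ of nonempty subsets of $[m]$, called
links, whose agent-link incidence graph is connected. Agent $i$ belongs to
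$n_i$ links, and one link $e_0$ carries the regularizer. Problem \eqref{prob}
becomes
\[
\mathrm{minimize}\ \sum_{i=1}^m f_i(x_i)+g(\theta_{e_0})\quad
\text{subject to}\quad x_i=\theta_e\quad(e\in\mathcal{E},\ i\in e).
\]
The edges of a graph, together with a singleton $e_0=\{l\}$, give the splitting
of \cite{hippo}. The single link $e_0=[m]$ gives the \emph{client-server}
network.

\subsection{Activation schemes}
Let $\cA_t\subseteq[m]$ be the set of agents active at round $t$. Throughout, a
\emph{scheme} is generated by a hidden state $\sigma_t$ in a finite set. Given
the past and $\sigma_t=\sigma$, the pair $(\cA_t,\sigma_{t+1})$ equals
$(\cA,\sigma')$ with probability $Q_\cA(\sigma,\sigma')$. We assume that
$Q=\sum_\cA Q_\cA$ is irreducible, with stationary row vector $\pi$, and that
\[
p_i:=\pi Q_i\one>0\quad(i\in[m]),\qquad\text{where }Q_i:=\sum_{\cA\ni i}Q_\cA .
\]
The chain may be periodic, so deterministic periodic schedules are included.
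The \emph{law} of the scheme is the law of $(\cA_t)$ when $\sigma_0\sim\pi$.

The scheme is \emph{serial} if exactly one agent is active at each round. It is
\emph{reversible} if, for $\sigma_0\sim\pi$ and every $t$, the sequences
$(\cA_0,\dots,\cA_t)$ and $(\cA_t,\dots,\cA_0)$ have the same distribution. The
hidden chain itself need not be reversible. The \emph{reversed scheme} is
generated by the adjoints of the $Q_\cA$ in $L^2(\pi)$; its law is the time
reversal of the original one. All our theorems hold for every initial state
$\sigma_0$.

\section{ALGORITHMIC DEVELOPMENT}
Algorithm~\ref{alg} is relaxed ADMM in Douglas--Rachford form. Agent $i$ stores
$x_i$ and one vector $z_{ie}$ for each link $e\ni i$. The multiplier of the
constraint $x_i=\theta_e$ is $\rho(z_{ie}-\theta_e)$. A relaxation parameter
$\gamma\le1$ is called a damping.

\begin{algorithm}[h]
\caption{Asynchronous hybrid ADMM with penalty $\rho>0$ and relaxation
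$\gamma\in(0,2)$}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$}
\State Let $\bar z_e=|e|^{-1}\sum_{i\in e}z_{ie}$, \ $\theta_e=\bar z_e$ for
$e\neq e_0$, \ and $\theta_{e_0}=\prox_{g/(\rho|e_0|)}(\bar z_{e_0})$.
\For{$i\in\cA_t$}
\State Compute $\hat x_i$ by \eqref{local}.
\State $z_{ie}\gets z_{ie}+\gamma(\hat x_i-\theta_e)$ for $e\ni i$, \ and
$x_i\gets x_i+\gamma(\hat x_i-x_i)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Hybrid updating}
The local subproblem is to minimize
$\mathcal{L}_i(x)=f_i(x)+\frac\rho2\sum_{e\ni i}\norm{x-2\theta_e+z_{ie}}^2$.
Each agent has one of three types:
\begin{equation}\label{local}
\hat x_i=\begin{cases}
x_i-\frac{1}{\rho(n_i+1)}\nabla\mathcal{L}_i(x_i)&\text{(gradient agent)},\\
x_i-\nabla^2\mathcal{L}_i(x_i)^{-1}\nabla\mathcal{L}_i(x_i)&\text{(Newton agent)},\\
\operatorname{argmin}\mathcal{L}_i&\text{(exact agent)}.
\end{cases}
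\end{equation}
Newton and exact agents coincide on quadratics.

\begin{remark}
With $\gamma=1$ and all agents active, the first two types give the synchronous
iteration of \cite{hippo}, with both penalties equal to $\rho$ and with
$\Delta_{ii}=\rho$ or $0$, respectively. The asynchronous implementation in
\cite{hippo} stores one aggregated multiplier per agent. We keep one vector per
incident link, as in \cite{bastianello}.
\end{remark}

\subsection{Operator description of the algorithm}
Let the problem be quadratic, with $A_i=\nabla^2f_i$ and $A_0=\nabla^2g$, and
suppose that $A_i\preceq\frac\rho2I$ for gradient agents. Following a standard
lifting (see, e.g., \cite{ov}), we give each gradient agent a private
\emph{loop} link with coordinate $z_{i0}=(I-A_i/\rho)^{1/2}x_i$, and include it
in $z$. Let $U_i$ be the projection onto the coordinates of agent $i$, and put
\[
\Omega_t=\sum_{i\in\cA_t}U_i,\qquad P=\sum_ip_iU_i .
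\]
Let $F_ix$ consist of $n_i$ copies of $x$, followed by $(I-A_i/\rho)^{1/2}x$
for a gradient agent. We define two symmetric matrices with spectra in $[0,1]$.
\begin{itemize}
\item $W$ is block diagonal over agents, with blocks
$F_i(F_i^\top F_i+A_i/\rho)^{-1}F_i^\top$.
\item $C$ is block diagonal over links. Its block is
$|e|^{-1}\one\one^\top\otimes I$ for $e\ne e_0$ (the identity for loops), and
$|e_0|^{-1}\one\one^\top\otimes(I+A_0/(\rho|e_0|))^{-1}$ for $e_0$.
\end{itemize}
Let $W_*$ and $C_*$ be these matrices for $d=1$ and $A_0=\dots=A_m=0$. They are
the orthogonal projections that average over each agent and over each link. The
vectors in $\ker W_*\cap\ker C_*$ are called \emph{circulations}, and we set
$\cZ=(\ker W_*\cap\ker C_*)\otimes\R^d$.

\begin{lemma}\label{lem:op}
Algorithm~\ref{alg} has a fixed point with $x_i=\theta_e=x^\star$. After this
point is translated to the origin, the iteration is
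\begin{equation}\label{op}
z^{t+1}=z^t-\gamma\Omega_tSz^t,\qquad S=W-RC,\qquad R=2W-I .
\end{equation}
The matrix $SR$ is symmetric, $R$ commutes with every $U_i$, and both $S$ and
$S^\top$ vanish on $\cZ$.
\end{lemma}
\seeapp

\section{ANALYSIS}
We first summarize the effect of a scheme in one matrix $N$, which equals
$P^{-1}$ for i.i.d.\ activation. We then show that a symmetry of $N$ decides
stability. The following assumptions hold throughout.

\begin{assumption}\label{a1}
The functions $f_i$ and $g$ are twice continuously differentiable, $g$ is
convex, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
Each agent keeps its type, and $\nabla^2f_i\preceq\frac\rho2I$ for every
gradient agent.
\end{assumption}

Let $\mathcal{H}_0$ be the space of functions of the hidden state with
$\pi$-mean zero, and let $Z$ be the inverse of $I-Q$ on $\mathcal{H}_0$. Put
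\[
q_j=\frac{Q_j\one}{p_j}-\one,\qquad \nu_j=\frac{\pi Q_j}{p_j},\qquad
\tilde Q_j=Q_j-Q_j\one\nu_j,\qquad B_j=Z\tilde Q_j .
\]
Both $q_j$ and the range of $\tilde Q_j$ lie in $\mathcal{H}_0$. For a word
$w=i_0\cdots i_k$, a letter $j$ and any square matrix $S$ acting on $z$, define
\[
h_w=B_{i_k}\cdots B_{i_1}Zq_{i_0},\qquad c(wj)=\nu_jh_w,\qquad
S_w=U_{i_0}SU_{i_1}S\cdots SU_{i_k},
\]
\begin{equation}\label{series}
Y(\sigma)=\sum_{|w|\ge1}(-\gamma)^{|w|-1}h_w(\sigma)S_w,\qquad
K=-\sum_{|w|\ge2}(-\gamma)^{|w|-1}c(w)S_w,\qquad N=P^{-1}+K .
\end{equation}
These series converge geometrically when $\gamma\norm S$ is below a constant
that depends only on the scheme, and then $\norm K=O(\gamma\norm S)$. They
solve a Poisson equation of the kind used in stochastic approximation
\cite{bmp}. It is important here that the equation holds exactly, and not only
to first order in $\gamma$.

\begin{lemma}\label{lem:poisson}
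For $\gamma\norm S$ below this constant and every $\sigma$,
\begin{equation}\label{poisson}
\E\big[N\Omega_t+Y(\sigma_{t+1})(I-\gamma S\Omega_t)\,\big|\,\sigma_t=\sigma\big]
-Y(\sigma)=I .
\end{equation}
\end{lemma}
\seeapp

\begin{lemma}\label{lem:coef}
(i) The coefficients $c(w)$ depend only on the law of the scheme. Those of the
reversed scheme are $c^\rev(w)=c(\bar w)$.
(ii) For $S$ as in \eqref{op}, we have $(KR)^\top=K^\rev R$.
(iii) Two serial schemes with the same $p$ and the same $c$ have the same law.
\end{lemma}
\seeapp

Reversibility thus makes $KR$ symmetric, an analogue of Onsager's reciprocal
relations \cite{onsager}. This alone does not give a Lyapunov function, because
$R$ may be indefinite. We also need a property of consensus problems: wherever
the iteration dissipates little, it behaves like the scalar iteration with zero
objectives. Let $S_*=W_*-(2W_*-I)C_*$.

\begin{lemma}\label{lem:flat}
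In the setting of \eqref{op}, fix $z$. Let $D=z^\top Sz$, let $a$ be the value
of $\theta_{e_0}$ computed from $z$, and let $\delta=\min\{\mu/\rho,\rho/L\}$.
With constants that depend only on the network:
\begin{enumerate}
\item[(i)] $\norm{Sz}^2\le D$ and $\delta\dist(z,\cZ)^2=O(D)$;
\item[(ii)] $Wz=\one\otimes a+O(\sqrt D)$ and $Cz=\one\otimes a+O(\sqrt D)$;
\item[(iii)] $S(u\otimes a)=(S_*u)\otimes a+O(\norm u\sqrt D)$ for every $u$,
and likewise for $S^\top$ and $S_*^\top$.
\end{enumerate}
\end{lemma}
\seeapp

\begin{theorem}\label{thm1}
Fix a network and a reversible scheme. There are constants
$\gamma_0,c_0\in(0,1)$ and $C_0$, depending only on these two, with the
following property. For every dimension $d$, every quadratic problem, penalty
and choice of types satisfying Assumptions~\ref{a1}--\ref{a2}, and every
$\gamma\in(0,\gamma_0]$,
\[
\E\,\dist(z^t,\cZ^\star)^2\le
C_0\Big(1-c_0\gamma\min\Big\{\frac\mu\rho,\frac\rho L\Big\}\Big)^t
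\dist(z^0,\cZ^\star)^2 ,
\]
where $\cZ^\star$ is the set of fixed points. The same bound holds for
$\E\norm{\theta_e^t-x^\star}^2$, for every $e\in\mathcal{E}$.
\end{theorem}
\seeapp

\begin{remark}
Let $L_G$ be the largest smoothness constant of a gradient agent, with $L_G=0$
if there is none. For $\gamma=\gamma_0$ and
$\rho=\max\{2L_G,\sqrt{\mu L}\}$, Theorem~\ref{thm1} gives the complexity
$O\big((L_G/\mu+\sqrt\kappa)\log(1/\epsilon)\big)$. The accelerated rate is
therefore kept as soon as the agents with smoothness above $\sqrt{\mu L}$ use
Newton steps. The constants are not uniform in the network or the scheme, and
we do not claim that $\gamma=1$ is always admissible.
\end{remark}

\begin{corollary}\label{cor1}
Let the scheme be reversible and $\gamma\le\gamma_0$. For every problem
satisfying Assumptions~\ref{a1}--\ref{a2} and every $\epsilon>0$, if
$(z^0,x^0)$ is close enough to a fixed point, then with probability at least
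$1-\epsilon$ all $\theta_e^t$ converge linearly to $x^\star$.
\end{corollary}
\seeapp

For the converse we use the client-server network with Newton agents. There
$W=\diag(W_1,\dots,W_m)$ and $C=m^{-1}\one\one^\top\otimes W_0$, where
$W_0,\dots,W_m$ are the matrices of the proximal maps. Call a tuple
$(W_0,\dots,W_m)$ of positive semidefinite matrices \emph{small} if
$W_0\succ0$ and all $\norm{W_i}\le\epsilon_0$. Here $\epsilon_0\le1/4$ is fixed
so that, for the schemes under consideration and all $\gamma<2$, the series
\eqref{series} converge and $\norm K\le1/2$. For a small tuple, let
$\cV=\ker W\cap\ker C$. The next lemma shows that such tuples detect the entire
law of a serial scheme.

\begin{lemma}\label{lem:test}
Let two serial schemes have the same $p$ and different laws, and let
$\gamma\in(0,2)$. Then, for some small tuple, their matrices $\Pi_\cV K\Pi_\cV$
differ.
\end{lemma}
\seeapp

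\begin{theorem}\label{thm2}
Consider the client-server network with Newton agents, and a serial scheme that
is not reversible. For every $\rho>0$, $\gamma\in(0,2)$ and
$\epsilon\in(0,\frac12)$, there are strongly convex quadratics
$f_1,\dots,f_m,g$, a point $z^0$ and an integer $n$ such that
\begin{equation}\label{diverge}
\mathbb{P}\big(\norm{\theta_{e_0}^{jn}-x^\star}\ge2^j\big)\ge(1-\epsilon)^j
\qquad\text{for all }j\ge0 .
\end{equation}
In particular, $\E\norm{\theta^{jn}_{e_0}-x^\star}$ grows exponentially in $j$.
\end{theorem}
\seeapp

Tuning the parameters to $\mu$ and $L$ does not recover the accelerated rate.
For the client-server network with Newton agents, let $r(\kappa)$ be the
supremum of the numbers $r$ for which some $\rho>0$ and $\gamma\in(0,1]$
guarantee $\limsup_t(\E\norm{z^t-z^\star}^2)^{1/t}\le1-r$ for all $z^0$ and all
quadratic problems satisfying Assumption~\ref{a1}. Here $z^\star$ is the fixed
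point and $\sigma_0\sim\pi$.

\begin{corollary}\label{cor2}
For a serial scheme, $\liminf_{\kappa\to\infty}\sqrt\kappa\,r(\kappa)>0$ if the
scheme is reversible, and
$\limsup_{\kappa\to\infty}\sqrt\kappa\,r(\kappa)\le0$ if it is not.
\end{corollary}
\seeapp

With exact agents, i.i.d.\ activation gives global convergence
\cite{iutzeler,cp}. No other serial scheme shares this property, even when it
is stable on all quadratics.

\begin{theorem}\label{thm3}
Consider the client-server network with exact agents, and a serial scheme whose
law is not i.i.d. For every $\rho>0$, $\gamma\in(0,2)$ and
$\epsilon\in(0,\frac12)$, there are strongly convex $C^\infty$ functions
$f_1,\dots,f_m,g$ with bounded Hessians, a point $z^0$ and an integer $n$ for
which \eqref{diverge} holds.
\end{theorem}
\seeapp

\begin{remark}
On an ill-conditioned problem, ADMM can oscillate slowly between a primal
variable $a$ and a dual variable, with $N$ acting as a mass matrix. An
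irreversible scheme makes the mass nonsymmetric. The averaged motion is then
$\ddot a=-\zeta a$ with $\zeta$ not real, which is the classical instability
caused by circulatory forces \cite{km}. For Theorem~\ref{thm3}, a symmetric
mass that depends on $a$ produces the same equation. For random schemes,
\eqref{diverge} gives divergence in expectation; we do not claim almost sure
divergence.
\end{remark}

\section{EXAMPLES}
The following schemes are reversible, so Theorem~\ref{thm1} applies to them on
every network.
\begin{itemize}
\item \emph{Independent renewal clocks} with phase-type (for instance, Erlang)
intervals, which may differ between agents. The hidden state records the
phases. Each stationary renewal process is invariant under time reversal, and
hence so is the order of the ticks.
\item \emph{Bursty availability}, where the agents follow independent two-state
on/off Markov chains with transition probabilities in $(0,1)$.
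\item \emph{Random reshuffling}, and the repeated \emph{back-and-forth sweep}
$1,\dots,m,m,\dots,1$.
\item A token performing a \emph{reversible random walk} on the agents.
\end{itemize}
The following serial schemes are not reversible, so Theorem~\ref{thm2} applies.
\begin{itemize}
\item \emph{Round robin} with $m\ge3$, and the periodic order $1,1,2,1,2,2$
with $m=2$. Given $\sigma_0$ these are deterministic, so the divergence is
certain.
\item For $m\ge3$ and any $s\in(0,1)$, the chain that moves from $i$ to $i+1$
(mod $m$) with probability $s$, and otherwise to a uniformly chosen agent.
\end{itemize}
In the last example, all conditional activation probabilities are positive and
can be arbitrarily close to $1/m$. Positivity, the condition in the wording of
\cite[Corollary~1]{hippo}, therefore does not suffice for Algorithm~\ref{alg}.
Chow, Wu and Yin \cite{chow} conjectured that fixed steps suffice for cyclic
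and shuffled updates of their primal-dual operator. For Algorithm~\ref{alg} on
quadratics, with a step that does not depend on the objectives, the analogous
statement is true for random reshuffling and false for the cyclic order when
$m\ge3$.

\section*{APPENDIX}

\noindent\textit{Proof of Lemma~\ref{lem:op}}:
The incidence graph is connected and
$\sum_i\nabla f_i(x^\star)+\nabla g(x^\star)=0$. Hence there are vectors
$y_{ie}$ whose sum is $-\nabla f_i(x^\star)$ at each agent,
$\nabla g(x^\star)$ at $e_0$, and zero at every other link in $\mathcal{E}$.
Then $x_i=x^\star$, $z_{ie}=x^\star+y_{ie}/\rho$ is a fixed point.

After translation, $(Cz)_{ie}=\theta_e$ and $(Cz)_{i0}=z_{i0}$. For a gradient
agent, $F_i^\top F_i+A_i/\rho=(n_i+1)I$. So for every type, \eqref{local} reads
\begin{equation}\label{normal}
(F_i^\top F_i+A_i/\rho)\hat x_i=F_i^\top(2Cz-z)_i .
\end{equation}
With $F\hat x:=(F_i\hat x_i)_i$, this gives $F\hat x=W(2C-I)z$ and
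$Sz=Cz-F\hat x$, which is \eqref{op}. The matrix $SR=WR-RCR$ is symmetric, and
$R$ is block diagonal over agents. A circulation vanishes on loops and sums to
zero at every agent and every link. Thus $W$ and $C$ vanish on $\cZ$, and so do
$S$ and $S^\top$. \QEDB

\medskip\noindent\textit{Proof of Lemma~\ref{lem:poisson}}:
Expand the left side of \eqref{poisson}, as a function of $\sigma$, using
$S_wSU_j=S_{wj}$. The coefficient of $S_j=U_j$ is
$Q_j\one/p_j+(Q-I)Zq_j=\one$. The coefficient of $(-\gamma)^{|w|}S_{wj}$ is
\[
-c(wj)Q_j\one+(Q-I)h_{wj}+Q_jh_w=-Q_j\one\nu_jh_w-\tilde Q_jh_w+Q_jh_w=0 .
\]
Since $\sum_jU_j=I$, the identity follows. \QEDB

\medskip\noindent\textit{Proof of Lemma~\ref{lem:coef}}:
(i) On $\mathcal{H}_0$ we have $Z=\lim_{s\uparrow1}\sum_{k\ge0}s^kQ^k$.
Substituting this expresses $c(w)$ through the numbers
$\pi Q_{\cA}\cdots Q_{\cA'}\one$ alone, and these are the cylinder
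probabilities of the law. For $f\in\mathcal{H}_0$ we have
$\nu_jf=\langle q_j^\rev,f\rangle_\pi$, so
\[
c(i_0\cdots i_k)=\langle q_{i_k}^\rev,\,
Z\tilde Q_{i_{k-1}}Z\cdots\tilde Q_{i_1}Zq_{i_0}\rangle_\pi .
\]
The adjoints of $Z$ and $\tilde Q_j$ are $Z^\rev$ and $\tilde Q_j^\rev$. Taking
adjoints gives $c(w)=c^\rev(\bar w)$.

(ii) We have $RS^\top=SR$, and $R$ commutes with each $U_i$. Hence
$(S_wR)^\top=S_{\bar w}R$, and the claim follows from (i).

(iii) For $f\in\mathcal{H}_0$,
\begin{equation}\label{Qj}
Q_j\one=p_j(\one+q_j),\qquad Q_jf=\tilde Q_jf+p_j(\one+q_j)\nu_jf .
\end{equation}
For a serial scheme, $\sum_jQ_j=Q$ and $\sum_jp_j\nu_j=\pi$. Sum the second
identity over $j$ and use $Z=I+ZQ$ to obtain
\[
Z=I+\sum_jB_j+\sum_jp_jh_j\nu_j\qquad\text{on }\mathcal{H}_0 .
\]
So if $X$ is any product of the matrices $Z,B_1,\dots,B_m$, then $\nu_jXh_i$ is
a universal polynomial in $p$ and $c$. Given two schemes, the Cayley--Hamilton
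theorem, applied to the direct sum of their matrices $Z$, provides one
polynomial $\varphi$ with $Z^{-1}=\varphi(Z)$ for both. Then
$\tilde Q_j=\varphi(Z)B_j$ and $q_i=\varphi(Z)h_i$. Hence the two schemes share
all numbers $\nu_j\tilde Q_{u_k}\cdots\tilde Q_{u_1}q_i$ with $k\ge0$. By
\eqref{Qj}, every cylinder probability is a universal polynomial in these
numbers and $p$. \QEDB

\medskip\noindent\textit{Proof of Lemma~\ref{lem:flat}}:
Define $\hat x_i$ for all agents by \eqref{normal}. From $Sz=Cz-F\hat x$,
\begin{align}
D-\norm{Sz}^2&=(z-Cz)^\top Cz+(F\hat x)^\top(2Cz-z-F\hat x)\notag\\
&=\frac1\rho\Big(a^\top A_0a+\sum_i\hat x_i^\top A_i\hat x_i\Big).\label{diss}
\end{align}

(i) The first claim is immediate, and it implies $\norm S\le1$. Put
$\Xi=\norm{Sz}+\sum_i(\norm{\hat x_i}+\norm{A_i\hat x_i}/\rho)$. By
\eqref{diss} and $\mu I\preceq A_i\preceq LI$, we have $\delta\,\Xi^2=O(D)$.
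Next, $Cz=Sz+F\hat x=O(\Xi)$. So the loop coordinates, and the sums of $z$ over
the links other than $e_0$, are $O(\Xi)$. By \eqref{normal}, so is the sum of
$z$ over each agent. The total over agents equals the total over links, so the
sum over $e_0$ is $O(\Xi)$ as well. All these sums vanish exactly on $\cZ$,
whence $\dist(z,\cZ)=O(\Xi)$.

(iii) For $i\in e$, the difference $\theta_e-\hat x_i$ is a block of $Sz$. By
connectivity, $\hat x_i=a+O(\sqrt D)$ for all $i$; set $\hat x_0=a$. Each
$d\times d$ block of $W$ or $C$ is the corresponding entry of $W_*$ or $C_*$
times $\psi(A_i/\rho)$, for some $i\in\{0,\dots,m\}$. Here $\psi(s)$ is $1$, or
$(1+s/k)^{-1}$ with $k\ge1$, or, for gradient agents, $\sqrt{1-s}$ or $1-s$. In
each case $0\le1-\psi(s)\le\min\{1,s\}$ on the spectrum. By \eqref{diss},
\begin{equation}\label{flat}
\norm{(I-\psi(A_i/\rho))a}\le\norm{a-\hat x_i}
+(\hat x_i^\top A_i\hat x_i/\rho)^{1/2}=O(\sqrt D).
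\end{equation}
Thus $W(u\otimes a)=(W_*u)\otimes a+O(\norm u\sqrt D)$, and likewise for $C$.
Both $S$ and $S^\top$ are polynomials in $W$ and $C$, which proves (iii).

(ii) By \eqref{flat}, $F\hat x=\one\otimes a+O(\sqrt D)$. The same then holds
for $Cz=Sz+F\hat x$ and, since $W_*\one=\one$, for $Wz=2WCz-F\hat x$. \QEDB

\medskip\noindent\textit{Proof of Theorem~\ref{thm1}}:
All constants in this proof depend only on the network and the scheme, and
$\gamma$ is small. Let $D$ and $a$ be as in Lemma~\ref{lem:flat}, and write
$a=\Theta z$, where $\norm\Theta\le1$. Let $K_*$ and $N_*$ be given by
\eqref{series} with $S_*$ in place of $S$.

\emph{Part (i): a symmetric matrix close to $N$.}
Applying Lemma~\ref{lem:flat}(iii) once for each factor $S$ gives
$S_w(u\otimes a)=((S_*)_wu)\otimes a+O(|w|\norm u\sqrt D)$, and the same holds
for transposes. Summing the series and using Lemma~\ref{lem:flat}(ii),
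\begin{equation}\label{transfer}
KWz=(K_*\one)\otimes a+O(\gamma\sqrt D),\qquad
N^\top(u\otimes a)=(N_*^\top u)\otimes a+O(\norm u\sqrt D).
\end{equation}
The symmetric part of $N_*=P^{-1}+O(\gamma)$ is at least $\frac12I$. So there
is a circulation $u=O(\gamma)$ for which $2K_*\one-N_*^\top u$ is orthogonal to
all circulations. We can therefore write
\[
2K_*\one-N_*^\top u=\phi+\psi,\qquad \phi\in\operatorname{range}W_*,\quad
\psi\in\operatorname{range}C_*,\quad \phi,\psi=O(\gamma).
\]
Let $\Delta_\phi=\diag(\phi)\otimes I$ and $\Delta_\psi=\diag(\psi)\otimes I$.
Since $\phi$ is constant on each agent and $\psi$ on each link, the matrices
$\Delta_\phi W$ and $\Delta_\psi C$ are symmetric. Define
\[
T=I+\Theta^\top(u\otimes I)^\top,\qquad X=(T-I)N,\qquad
E=2KW-X^\top-\Delta_\phi W-\Delta_\psi C .
\]
Lemma~\ref{lem:op} gives $TS=S$. Since $X^\top z=N^\top(u\otimes a)$,
\eqref{transfer} and Lemma~\ref{lem:flat}(ii) give
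\begin{equation}\label{Esmall}
\norm{Ez}=O(\gamma\sqrt D)\qquad\text{for every }z .
\end{equation}
From $K=2KW-KR$ we obtain
\[
H:=TN+E^\top=P^{-1}-KR+(X+X^\top)+\Delta_\phi W+\Delta_\psi C+(E+E^\top).
\]
By reversibility and Lemma~\ref{lem:coef}, $KR$ is symmetric. Hence $H$ is
symmetric, and $H=P^{-1}+O(\gamma)$.

\emph{Part (ii): the Lyapunov function.}
Let
\[
V(z,\sigma)=z^\top Hz-2\gamma z^\top TY(\sigma)Sz .
\]
For small $\gamma$, $V$ lies between two positive multiples of $\norm z^2$.
Write $z=z^t$. Then $z^{t+1}=z-\gamma\Omega_tSz$ and
$Sz^{t+1}=(I-\gamma S\Omega_t)Sz$. Using the symmetry of $H$,
\begin{align*}
V(z^{t+1},\sigma_{t+1})-V(z,\sigma_t)
={}&-2\gamma z^\top T\big[N\Omega_t+Y(\sigma_{t+1})(I-\gamma S\Omega_t)
-Y(\sigma_t)\big]Sz\\
&-2\gamma(Ez)^\top\Omega_tSz+O(\gamma^2\norm{Sz}^2).
\end{align*}
By \eqref{poisson} and $TS=S$, the first term has conditional expectation
$-2\gamma D$. By \eqref{Esmall} and Lemma~\ref{lem:flat}(i), the remaining
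terms are $O(\gamma^2D)$. For $\gamma\le\gamma_0$, the conditional drift of $V$
is therefore at most $-\gamma D$.

The iteration commutes with translations by $\cZ$, and $D$ is invariant under
them. So $\tilde V(z,\sigma)=\min_{y\in\cZ}V(z+y,\sigma)$ satisfies the same
drift bound. It lies between positive multiples of $\dist(z,\cZ)^2$, and
Lemma~\ref{lem:flat}(i) shows that its expectation contracts by a factor
$1-c_0\gamma\delta$ per round. That lemma also shows $\ker S=\cZ$, so $\cZ$ is
the translated set of fixed points. Finally, $\theta_e$ is a $1$-Lipschitz
function of $z$ that vanishes on $\cZ$. \QEDB

\medskip\noindent\textit{Proof of Corollary~\ref{cor1}}:
The updates commute with translations of $z$ by $\cZ$. Let $\xi$ be the error
of $(z,x)$ modulo $\cZ$. Each update map is differentiable at $\xi=0$, and its
derivative is the update map of the quadratic problem with the Hessians at
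$x^\star$. This linear system is exponentially stable in mean square. Indeed,
Theorem~\ref{thm1} covers $z$ and the $x_i$ of gradient agents. Any other $x_i$
is multiplied by $1-\gamma$ at each activation and has an exponentially
decaying input.

For the linear system,
$V_1(\xi,\sigma)=\sum_t\E[\norm{\xi^t}^2\mid\xi^0=\xi,\sigma_0=\sigma]$ is
therefore a positive definite quadratic form in $\xi$, with drift
$-\norm\xi^2$. For the true iteration, the drift is at most $-c'V_1$ in a small
ball, for some $c'\in(0,1)$. So $(1-c')^{-t}V_1(\xi^t,\sigma_t)$, stopped on
leaving the ball, is a nonnegative supermartingale. With probability at least
$1-\epsilon$ it never exceeds $V_1(\xi^0,\sigma_0)/\epsilon$. If $\xi^0$ is
small enough, then on this event the iterates stay in the ball and converge
linearly. \QEDB

\medskip\noindent\textit{Proof of Lemma~\ref{lem:test}}:
Suppose that the two matrices agree for all small tuples. Fix $k\ge2$, and let
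$\mathsf{e}_1,\dots,\mathsf{e}_k$ be the standard basis of $\R^k$. Take
\[
W_i=\diag(0,w_{i2},\dots,w_{i,k-1},0)\quad(i\in[m]),\qquad
b=\beta\otimes\mathsf{e}_1,\qquad b'=\beta'\otimes\mathsf{e}_k,
\]
where $\beta,\beta'\in\R^m$ are orthogonal to $\one$. Then $b,b'\in\cV$. Near
zero, $b^\top Kb'$ is a convergent power series in the $w_{is}$ and the entries
of the symmetric matrix $W_0$. The series of the two schemes agree on an open
set, so their coefficients agree.

The $(i,j)$ block of $S$ is $\delta_{ij}W_i+m^{-1}(I-2W_i)W_0$. Hence
$b^\top S_wb'$ is a sum over paths of pairs (agent, coordinate). From $(i,s)$,
a path either stays, with weight $w_{is}$, or jumps to $(j,s')$, with weight
$m^{-1}(1-2w_{is})(W_0)_{ss'}$; here $w_{i1}=w_{ik}=0$. The monomial
$\prod_{s<k}(W_0)_{s,s+1}$ arises only from paths that visit the coordinates
$1,\dots,k$ in order. Its coefficient in $b^\top Kb'$ is therefore
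\[
\gamma m^{1-k}\Big(\sum_j\beta_j'\nu_j\Big)\mathcal{F}_{k-1}\cdots
\mathcal{F}_2\Big(\sum_i\beta_ih_i\Big),\qquad
\mathcal{F}_s=\sum_{i=1}^m(1-2w_{is})\sum_{r\ge0}w_{is}^r(-\gamma B_i)^{r+1}.
\]
For $r\ge1$, the coefficient of $w_{is}^r$ in $\mathcal{F}_s$ is
$-(-\gamma B_i)^r(2I+\gamma B_i)$.

We claim that $2I+\gamma B_i$ is invertible on $\mathcal{H}_0$. If it
annihilates $f$, then
$(I-Q+\frac\gamma2Q_i)f=\frac\gamma2(\nu_if)Q_i\one$. The matrix
$Q-\frac\gamma2Q_i$ is irreducible and substochastic, with some row sum below
one. So $I-Q+\frac\gamma2Q_i$ is invertible, and it maps $\one$ to
$\frac\gamma2Q_i\one$. Thus $f$ is constant, and hence zero.

By Cayley--Hamilton, $(2I+\gamma B_i)^{-1}$ is a polynomial in $B_i$, which can
be chosen common to both schemes. So $B_i$ is the same linear combination of
coefficients of $\mathcal{F}_s$ for both. It follows that the numbers
$\sum_{i,j}\beta_i\beta_j'c(iuj)$ agree for every word $u$ of length $k-2$. For
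a serial scheme, $\sum_ip_iq_i=0$ and $\sum_jp_j\nu_j=\pi$, so these sums
vanish when $\beta=p$ or $\beta'=p$. Since
$\R^m=\one^\perp\oplus\operatorname{span}(p)$, all coefficients $c(w)$ agree.
This contradicts Lemma~\ref{lem:coef}(iii). \QEDB

\medskip\noindent\textit{Proof of Theorems~\ref{thm2} and~\ref{thm3}}:
Case A is that of an irreversible scheme, for which we construct quadratic
objectives. Case B is that of a reversible scheme that is not i.i.d. For a
small tuple, let $M=(\Pi_\cV N|_\cV)^{-1}$. This inverse exists and has a
positive definite symmetric part, because $P^{-1}\succeq I$ and
$\norm K\le\frac12$.

\emph{Step 1: a nonreal stiffness.}
We construct small tuples $W_i(a)$, $a\in\R^2\setminus\{0\}$, that depend
smoothly on $a/\norm a$ and have kernels independent of $a$. We also construct
linear maps $G,\Lambda:\R^2\to\cV$ and a number
$\zeta\in\mathbb{C}\setminus\R$ such that
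\begin{equation}\label{stiff}
M(a)Ga=\Lambda a,\qquad G^\top\Lambda a=\zeta a .
\end{equation}

In Case A, apply Lemma~\ref{lem:test} to the scheme and its reversal. Since
$R=-I$ on $\cV$, Lemma~\ref{lem:coef}(ii) gives
$(\Pi_\cV K\Pi_\cV)^\top=\Pi_\cV K^\rev\Pi_\cV$. So $M$ is not symmetric.
Choose a plane in $\cV$ on which the skew part of $M$ does not vanish as a
bilinear form. Let the columns of $G$ be a basis of this plane that is
orthonormal for the symmetric part of $M$. Then $G^\top MG$ is multiplication
by a nonreal number. Take $W_i(a)=W_i$ and $\Lambda=MG$.

In Case B, apply Lemma~\ref{lem:test} to the scheme and the i.i.d.\ scheme with
the same $p$, for which $K=0$. Keeping $\cV$ fixed, let $M_s$ belong to the
scaled tuple $(sW_0,\dots,sW_m)$. It is symmetric and analytic in $s$, and
$M_0\ne M_1$. So there are $b^\circ\in\cV$ and arbitrarily small $\epsilon'>0$
with
\[
k_1:=b^{\circ\top}M_{1-\epsilon'}b^\circ\ \ne\ k_2:=b^{\circ\top}M_1b^\circ .
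\]
Let $\mathsf{p}(a)$ be the orthogonal projection of $\R^2$ onto the line
through $(1+\mathrm{i})a$, so that $\mathsf{p}(a)a=\frac{1+\mathrm{i}}2a$. Set
$W_i(a)=W_i\otimes(I-\epsilon'\mathsf{p}(a))$ and $Ga=b^\circ\otimes a$. Then
$M(a)=M_{1-\epsilon'}\otimes\mathsf{p}(a)+M_1\otimes(I-\mathsf{p}(a))$, and
\eqref{stiff} holds with
\[
\Lambda a=M_{1-\epsilon'}b^\circ\otimes\tfrac{1+\mathrm{i}}2a
+M_1b^\circ\otimes\tfrac{1-\mathrm{i}}2a,\qquad
\zeta=\tfrac{k_1+k_2}2+\mathrm{i}\,\tfrac{k_1-k_2}2 .
\]
From now on, in Case B, $W_i$ denotes $W_i\otimes I_2$ and $\cV$ denotes
$\cV\otimes\R^2$.

In both cases, let $G_1,\dots,G_m$ be the agent blocks of $G$, and put $G_0=0$.
Then $W_iG_i=0$.

\emph{Step 2: the objectives.}
Let $\omega>0$ be small and $\eta=\omega^{2/3}$. Write points of $\R^d$ as
$(a,y)$, where $a\in\R^2$ and $y$ lies in the space on which $W_i$ acts. Let
$r$ be the projection of $y$ onto the range of $W_i$. Fix a smooth function
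$\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $i=0,\dots,m$,
set
\begin{gather*}
\varphi_i(a,y)=\tfrac12\norm{a+\omega G_i^\top y}^2+\tfrac12y^\top W_iy
+\psi_i(a,y),\\
\psi_i(a,y)=\tfrac12\,\chi\Big(\frac1{\norm a^2}\Big)
\chi\Big(\frac{\norm r^2}{\eta^2\norm a^2}\Big)r^\top(W_i(a)-W_i)r .
\end{gather*}
In Case A, $\psi_i=0$. In Case B, $\psi_i$ is $C^\infty$ (it vanishes near
$a=0$), and $\norm r\le2\eta\norm a$ on its support. The $aa$, $ar$ and $rr$
blocks of its Hessian are thus $O(\epsilon'\eta^2)$, $O(\epsilon'\eta)$ and
$O(\epsilon')$, uniformly in $\omega$. In a direction $(a',r')$, its second
derivative is $O(\epsilon')(\eta^2\norm{a'}^2+\norm{r'}^2)$.

Fix $\epsilon'$ so that this $O(\epsilon')$ factor is below all positive
eigenvalues of the $W_i$. The first term of $\varphi_i$ depends only on $a$ and
$y-r$, and its Hessian lies between $0$ and $(1+O(\omega^2))I$. For small
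$\omega$, we conclude that
$-\eta^2I\preceq\nabla^2\varphi_i\preceq(1+2\eta^2)I$. Therefore
$\Phi_i=(1-6\eta^2)\varphi_i+\eta^2\norm{\cdot}^2$ satisfies the hypothesis of
\eqref{moreau}. Define $f_i$ and $g$ by
\[
\prox_{f_i/\rho}=\nabla\Phi_i,\qquad\prox_{g/(m\rho)}=\nabla\Phi_0 .
\]
These functions have the required regularity, they are quadratic in Case A, and
$x^\star=0$. If $\norm a\ge1$ and $\norm r\le\eta\norm a$, then
\begin{equation}\label{proxexp}
\nabla\Phi_i(a,y)=\big(a+\omega G_i^\top y,\ W_i(a)y+\omega G_ia\big)
+O(\omega^{4/3}\norm{(a,y)}).
\end{equation}
From here on, constants may depend on everything except $\omega$ and the
initial condition.

\emph{Step 3: the frozen iteration.}
Write $z_i=(a_i,y_i)$, and let $a(z)$ be the average of the $a_i$. Let
$S_a=(S_*\otimes I_2)\oplus S(a)$. Here $S_*=I-m^{-1}\one\one^\top$ acts on the
$a_i$, and $S(a)$ is the matrix \eqref{op} of the tuple $W_i(a)$, acting on the
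$y_i$. The \emph{slow space} is
$\cW=\{(\one\otimes a,b):a\in\R^2,\ b\in\cV\}$, and we write its elements as
$(a,b)$.

As for the Douglas--Rachford envelope \cite{dre}, factor
\[
S(a)=(I-2W)\mathsf{E},\qquad\mathsf{E}=(I-2W)^{-1}W+C,
\]
with $W$ and $C$ evaluated at $a$. Then $0\preceq\mathsf{E}\preceq I$ and
$\ker\mathsf{E}=\cV$. The seminorm defined by
$\norm z_a^2=z^\top((S_*\otimes I_2)\oplus\mathsf{E})z$ is equivalent to
$\dist(z,\cW)$, uniformly in $a$. Since $(I-2W)^{-1}\succeq I$ is block
diagonal, a step $z\mapsto z-\gamma u$ with $u=U_iS_az$ decreases $\norm z_a^2$
by at least $\gamma(2-\gamma)\norm u^2$.

Consider $\ell$ such steps $u_1,\dots,u_\ell$, started at $z$, in which every
agent appears. Comparing $U_iS_az$ with a step of agent $i$ gives
$\norm{U_iS_az}\le3\sum_s\norm{u_s}$ for every $i$. Hence
$\norm z_a^2=O(\ell\sum_s\norm{u_s}^2)$, and for some $c'>0$,
\begin{equation}\label{window}
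\text{such a window multiplies $\norm{\cdot}_a$ by at most $1-c'/\ell$.}
\end{equation}

Next we construct linear maps $\Gamma_a(\sigma)$ into $\cW$, smooth in
$a/\norm a$ and equal to the identity on $\cW$, such that
\begin{gather}
\E[\Gamma_a(\sigma_{t+1})(I-\gamma\Omega_tS_a)\mid\sigma_t]
=\Gamma_a(\sigma_t),\label{harm}\\
\E_\pi[\Gamma_a(\sigma_{t+1})\Omega_t]
=(\alpha\one\one^\top\otimes I_2)\oplus M(a)\Pi_\cV
\qquad\text{for some }\alpha>0 .\label{mob}
\end{gather}
On the $y$-coordinates, take $M(a)\Pi_\cV(N-\gamma Y(\sigma)S(a))$. Multiplying
\eqref{poisson} by $S(a)$ on the right and using $\Pi_\cV S(a)=0$ gives
\eqref{harm}. Averaging \eqref{poisson} over $\pi$ gives \eqref{mob}.

On the $a$-coordinates, consider the products
$(I-\gamma\Omega_sS_*)\cdots(I-\gamma\Omega_tS_*)$. From any hidden state, a
window of a suitable fixed length contains all agents with probability bounded
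below. By \eqref{window}, the products converge in $L^2$ as $s\to\infty$, to a
limit $\one\lambda_t^\top$ with $\one^\top\lambda_t=1$ and
\[
\lambda_t=\lambda_{t+1}-\gamma S_*\Omega_t\lambda_{t+1}.
\]
Take the map $\one\,\E[\lambda_t^\top\mid\sigma_t=\sigma]\otimes I_2$. It
satisfies \eqref{harm} by the Markov property. Stationarity of
$\E_\pi\lambda_t$ gives $\E_\pi[\Omega_0\lambda_1]=\alpha\one$ for some
$\alpha$. Stationarity of $\E_\pi\norm{\lambda_t}^2$, together with
$S_*\lambda_1=\lambda_1-\one/m$, gives
\[
\alpha=\E_\pi\big[\norm{\Omega_0\lambda_1}^2
-\tfrac\gamma2\norm{S_*\Omega_0\lambda_1}^2\big]
\ge(1-\tfrac\gamma2)\,\E_\pi\norm{\Omega_0\lambda_1}^2 .
\]
If the right side were zero, $\lambda_t$ would be constant in $t$ and
annihilated by every $U_i$, contradicting $\one^\top\lambda_t=1$. So
$\alpha>0$.

\emph{Step 4: the limit flow.}
On $\cW$, consider the linear flow $\dot v=\mathsf{L}v$, where
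$\mathsf{L}(a,b)=(-\alpha G^\top b,\Lambda a)$. As $\zeta$ is not real, there
is $s\in\mathbb{C}$ with $s^2=-\alpha\zeta$ and $\operatorname{Re}s>0$. By
\eqref{stiff},
\[
\cW=\cW^+\oplus\cW^-\oplus\{(0,b):b\in\cV,\ G^\top b=0\},\qquad
\cW^\pm=\{(\pm s\xi,\Lambda\xi):\xi\in\mathbb{C}\}.
\]
In time $\tau$, the flow multiplies $\xi$ by $e^{\pm s\tau}$ on $\cW^\pm$ and
fixes the third summand. We can thus fix positive constants
$\epsilon_1,c_1,\tau_1,C_1$, in this order, with the following property. If
$\frac12\le\norm{v(0)}\le1$ and $\dist(v(0),\cW^+)\le\epsilon_1$, then
\begin{equation}\label{flow}
\begin{gathered}
\norm{a(\tau)}\ge2c_1\quad\text{and}\quad\norm{v(\tau)}\le C_1-1
\qquad(0\le\tau\le\tau_1),\\
\norm{v(\tau_1)}\ge3,\qquad
\dist(v(\tau_1),\cW^+)\le\tfrac{\epsilon_1}2\norm{v(\tau_1)} .
\end{gathered}
\end{equation}
Put $n=\lfloor\tau_1/(\gamma\omega)\rfloor$ and
\[
\mathcal{K}=\big\{z:\ \norm z\ge2/c_1,\ \ \dist(z,\cW)\le\omega^{9/10}\norm z,\ \
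\dist(z,\cW^+)\le\epsilon_1\norm z\big\}.
\]
We claim that, uniformly in $z^0\in\mathcal{K}$ and $\sigma_0$,
\begin{equation}\label{claim}
\mathbb{P}\big(z^n\in\mathcal{K}\text{ and }\norm{z^n}\ge2\norm{z^0}\big)\to1
\qquad\text{as }\omega\to0 .
\end{equation}

\emph{Step 5: the iterates stay near $\cW$.}
In this step and the next, lengths are measured in units of $\norm{z^0}$. Let
$v^t=\Pi_\cW z^t=(a^t,b^t)$, so that $a^t=a(z^t)$. Let $t^*$ be the first time
at which $z^t$ leaves the region
\[
\norm{a(z)}\ge c_1,\qquad\norm z\le C_1,\qquad\dist(z,\cW)\le\omega^{4/5}.
\]
In this region, the average $\bar y$ of the $y_i$ is $O(\omega^{4/5})$, because
$W_0\succ0$ forces $\sum_ib_i=0$. Since $\omega^{4/5}=o(\eta)$,
\eqref{proxexp} applies and gives
$\theta_{e_0}=(a,W_0(a)\bar y)+O(\omega^{4/3})$. Then
$2\theta_{e_0}-z_i=(a,-b_i)+O(\omega^{4/5})$, so \eqref{proxexp} also applies
to $\hat x_i=\nabla\Phi_i(2\theta_{e_0}-z_i)$. Replacing the argument of
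$W_i(\cdot)$ there by $a$ costs $O(\omega^{8/5})$, as $W_i(\cdot)b_i=0$. For
$t<t^*$ we obtain
\begin{equation}\label{expand}
z^{t+1}=(I-\gamma\Omega_tS_{a^t})z^t-\gamma\omega\,\Omega_tJv^t
+O(\omega^{4/3}),\qquad (J(a,b))_i:=(G_i^\top b_i,-G_ia).
\end{equation}
In particular, each step has length $O(\omega^{4/5})$.

Divide time into windows of length $\ell=\lceil\log^2(1/\omega)\rceil$. The
probability that a window misses some agent is exponentially small in $\ell$.
So with probability $1-o(1)$, every window up to time $n$ contains all agents.
Freezing $a$ at the start of a window changes \eqref{expand} by
$O(\ell\omega^{8/5})$ per step. Changing the seminorm at the end of the window
costs a factor $1+O(\ell\omega^{4/5})=1+o(1/\ell)$. By \eqref{window}, each
window completed by time $t^*$ therefore multiplies $\norm{z^t}_{a^t}$ by at
most $1-c'/(2\ell)$ and adds $O(\ell\omega)$. Hence, on this event,
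\begin{equation}\label{fast}
\dist(z^t,\cW)=O\big(e^{-c't/(2\ell^2)}\omega^{9/10}+\ell^2\omega\big)
\qquad\text{for }t\le\min\{n,t^*\}.
\end{equation}

\emph{Step 6: averaging along $\cW$.}
Let $\hat v^t=\Gamma_{a^t}(\sigma_t)z^t$. For $t\le t^*$ we have
$\hat v^t=v^t+O(\omega^{4/5})$. The differences $\Gamma_a-\Gamma_{a'}$ vanish
on $\cW$, so the change of $a^t$ in one step contributes $O(\omega^{8/5})$. For
$t<t^*$, \eqref{expand} then gives
\begin{align*}
\hat v^{t+1}-\hat v^t={}&\big[\Gamma_{a^t}(\sigma_{t+1})
(I-\gamma\Omega_tS_{a^t})-\Gamma_{a^t}(\sigma_t)\big]z^t\\
&-\gamma\omega\,\Gamma_{a^t}(\sigma_{t+1})\Omega_tJv^t+O(\omega^{4/3}).
\end{align*}
We sum the three terms over at most $n=O(1/\omega)$ rounds.
\begin{itemize}
\item The first is a martingale difference by \eqref{harm}. It has size
$O(\omega^{4/5})$, because the bracket vanishes on $\cW$. By Doob's inequality,
the maximum of its stopped partial sums is $O(\omega^{3/10})$ in $L^2$.
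\item In the second, freeze $v^t$ within each window, at a total cost
$O(\ell\omega^{4/5})$. For fixed $v=(a,b)$, the stationary mean of
$-\Gamma_a(\sigma_{t+1})\Omega_tJv$ is $\mathsf{L}v$, by \eqref{mob} and
\eqref{stiff}. By the ergodic theorem for the finite chain
$(\sigma_t,\cA_t,\sigma_{t+1})$, the average over a window differs from this
mean by $o(1)$ in $L^1$, uniformly in the initial state and in $v$. A last,
incomplete window contributes $O(\ell\omega)$.
\item The third sums to $O(\omega^{1/3})$.
\end{itemize}
Consequently,
\[
\max_{t\le\min\{n,t^*\}}\Big\lVert v^t-v^0
-\gamma\omega\sum_{t'<t}\mathsf{L}v^{t'}\Big\rVert\to0
\qquad\text{in probability}.
\]
By Gronwall's inequality, $z^t=e^{\gamma\omega t\mathsf{L}}v^0+o(1)$ uniformly
on this range, with probability $1-o(1)$. Together with \eqref{flow} and
\eqref{fast}, this forces $t^*>n$. At $t=n$, \eqref{fast} gives
$\dist(z^n,\cW)=O(\ell^2\omega)\le\omega^{9/10}$, and \eqref{flow} gives the
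other conditions in \eqref{claim}.

Finally, fix $\omega$ so small that the probability in \eqref{claim} is at
least $1-\epsilon$, and take $z^0\in\mathcal{K}$. By the Markov property, with
probability at least $(1-\epsilon)^j$ we have $z^{jn}\in\mathcal{K}$ and
$\norm{z^{jn}}\ge2^j\norm{z^0}$. On $\mathcal{K}$, \eqref{flow} and
\eqref{proxexp} give $\norm{\theta_{e_0}}\ge c_1\norm z$. This proves
\eqref{diverge}. Case A is Theorem~\ref{thm2}, and the two cases together give
Theorem~\ref{thm3}. \QEDB

\medskip\noindent\textit{Proof of Corollary~\ref{cor2}}:
The reversible case is Theorem~\ref{thm1} with $\rho=\sqrt{\mu L}$. For the
converse, we first show that a rate $r$ guaranteed by $(\rho,\gamma)$ satisfies
\begin{equation}\label{trivial}
r\le4\gamma\min\{\mu/\rho,\rho/L\}.
\end{equation}
Take $d=1$. For $f_i(x)=Lx^2/2$ and $g(x)=mLx^2/2$, we have
$\norm S\le2\rho/L$, which gives $r\le4\gamma\rho/L$. This proves
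\eqref{trivial} if $\rho<\mu$. If $\rho\ge\mu$, take also $f_i(x)=\mu x^2/2$
and $g=0$, and put $w=\rho/(\rho+\mu)\ge\frac12$. The active agent sets
\[
z_i\gets(1-\gamma w)z_i+\gamma(2w-1)\bar z .
\]
The coefficients are nonnegative and sum to $1-\gamma(1-w)$. From $z^0=\one$,
all entries of $z^t$ are therefore at least $(1-\gamma\mu/\rho)^t$, which gives
$r\le2\gamma\mu/\rho$.

Suppose now that the scheme is not reversible, and that rates
$r\ge c'/\sqrt\kappa$, with $c'>0$ fixed, are guaranteed along a sequence
$\kappa\to\infty$. Rescale the objectives so that $\rho=1$. By \eqref{trivial},
$\gamma\ge c'/4$, and both $\mu$ and $1/L$ are at least $c'/(4\sqrt\kappa)$.
Their product is $1/\kappa$, so $\mu\to0$ and $L\to\infty$. Pass to a
subsequence along which $\gamma\to\gamma_\infty\in(0,1]$.

The example of Theorem~\ref{thm2} for $(\rho,\gamma)=(1,\gamma_\infty)$
eventually satisfies Assumption~\ref{a1}. For this example, the second moments
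$\E[z^tz^{t\top};\sigma_t=\sigma]$ evolve by a finite-dimensional linear map
that depends continuously on $\gamma$. Its spectral radius exceeds one at
$\gamma_\infty$, and hence for all nearby $\gamma$. Since $\pi>0$ and the
matrices $z^0z^{0\top}$ span the symmetric matrices, $\E\norm{z^t}^2$ is then
unbounded for some $z^0$. This contradicts $r>0$. \QEDB

\end{document}
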